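# A Short Convergence Proof for the Limited Memory Subspace Minimization Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The limited memory subspace minimization conjugate gradient algorithm of Liu, Dai and Liu switches between conjugate gradient iterations and quasi-Newton iterations in a subspace. Its global convergence theorem asserts that $\liminf_k\|g_k\|=0$ when the objective is bounded below and has a Lipschitz continuous gradient. We give a short, self-contained proof of this theorem. A counting argument shows that every block of iterations of a fixed length contains a step along the negative gradient, or along an orthogonal projection of it of comparable norm. Of the other directions we need only that they do not point uphill. No eigenvalue bound for the quasi-Newton matrices and no norm estimate for the conjugate gradient directions is used. The requirement $k\eta_k\to0$ on the line search relaxation is weakened to $\eta_k\to0$. The same count also gives the R-linear convergence theorem under its original hypotheses, which include uniform convexity, bounded stepsizes and line search weights bounded away from one.

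**Keywords** Limited memory · Subspace minimization · Conjugate gradient method · Restart · Nonmonotone line search · Global convergence

**Mathematics Subject Classification (2000)** 49M37 · 65K05 · 90C30

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a continuous gradient $g$. For iterates $x_{k+1}=x_k+\alpha_kd_k$ we write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm $\|\cdot\|$ is Euclidean.

Subspace minimization conjugate gradient (SMCG) methods, introduced by Yuan and Stoer [1], obtain $d_k$ from a quadratic model on the span of $g_k$ and $s_{k-1}$. Dai and Kou [2] chose the model by a Barzilai–Borwein rule, and Liu and Liu [3] carried this choice over to general objectives with a generalized Wolfe line search. Hager and Zhang [4] proposed to repair the loss of orthogonality in a conjugate gradient method by minimizing over the span of recent directions. Liu, Dai and Liu [5] joined these ideas in the algorithm LMSMCG_BB, which has an SMCG iteration and a quasi-Newton (QN) iteration. Their main result [5, Theorem 3.1] is its global convergence.

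The proof in [5] estimates every search direction, in three stages.

(i) The largest eigenvalues of the QN matrices and of their inverses are bounded through the BFGS recursion, and the bounds are transferred to $\mathbb R^n$ [5, Lemmas 2.1 and 2.2].

(ii) Sufficient descent and the bound $\|d_k\|^2=O(k)\|g_k\|^2$ are established [5, Lemmas 3.1 and 3.2]. For the SMCG directions the reader is referred to [3].

(iii) The resulting lower bound of order $1/k$ on the stepsize is combined with the line search, whose relaxation is $o(1/k)$. This argument is also referred to [3].

The later regularized variant of Sun, Liu and Liu [6] likewise bases its analysis on properties of the QN matrices. We know of no simpler treatment of LMSMCG_BB than that in [5].

Does the theorem need these estimates? We show that it does not. The algorithm restarts along $-g_k$ after a fixed number of SMCG steps, and it periodically resets the QN matrix to the identity. Neither rule alone settles the matter, since the algorithm may stay in the QN iteration forever, or may be outside it whenever a reset is due. However, each missed reset is accounted for by an SMCG iteration, and SMCG iterations lead to a restart. Hence steps of gradient type occur with bounded gaps, and one summation proves the theorem.

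Deducing convergence from occasional gradient steps is a classical idea. It is the spacer step principle for monotone methods [7, 8], and it is the usual argument for restarted conjugate gradient methods [9, Sect. 5.2]. Our stepsize estimate is the standard one for the conditions of Wolfe [10]. Averaging a relaxation term that is not summable follows Grapiglia and Sachs [11], who assume sufficient descent and $\|d_k\|=O(\|g_k\|)$ at every iteration. Our proof of the linear rate adapts that of Zhang and Hager [12]. What we add is the count in Lemma 3.2, which makes these arguments apply to LMSMCG_BB without any change to the algorithm. None of the cited results is used as a step in our proofs.

Section 2 states the algorithm. Section 3 proves global and R-linear convergence. Section 4 is a supplement on the variant with the SMCG restart counter switched off, and Sect. 5 concludes.

## 2 The limited memory subspace minimization conjugate gradient algorithm

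All the rules in this section come from [5, Sect. 2]. The parameters are $0<\sigma<\delta<1$, $0<\tilde\eta_1<1$, $0<\xi_1<1$, $\xi_2,\xi_3,\upsilon>0$, the memory $m$, the reset period $l=\max(m^2,45)$, and the positive integer $M=\mathrm{MaxRestart}$. The experiments in [5] use $M=4n$. We put $\kappa=1-\tilde\eta_1^2\in(0,1)$.

### 2.1 The iteration type

**(1) SMCG iteration.** For $k\ge1$ abbreviate $g=g_k$, $s=s_{k-1}$ and $y=y_{k-1}$. Two sets of conditions are tested:

$$\frac{s^Ty}{\|s\|^2}\ge\frac{\xi_3}{\sqrt k},\qquad \frac{\|y\|^2}{s^Ty}\le\xi_2, \tag{2}$$

$$\frac{s^Ty}{\|s\|^2}\ge\frac{\xi_3}{\sqrt k},\qquad \frac{\|y\|^2}{s^Ty}>\xi_2,\qquad \frac{|g^Ts\;g^Ty|}{s^Ty\,\|g\|^2}\le\xi_1. \tag{3}$$

When one of them holds, the *model direction* is $d_k=ug+vs$, where

$$H\begin{pmatrix}u\\ v\end{pmatrix}=-\begin{pmatrix}\|g\|^2\\ g^Ts\end{pmatrix},\qquad H=\begin{pmatrix}\rho& g^Ty\\ g^Ty& s^Ty\end{pmatrix}, \tag{4}$$

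and

$$\rho=\frac{3\|y\|^2\|g\|^2}{2s^Ty}\ \text{ under (2)},\qquad \rho=\|g\|^2+\frac{(g^Ty)^2}{s^Ty}\ \text{ under (3)}.$$

Solving (4) gives formulas (12) and (16) of [5].

**(2) QN iteration.** If iteration $k+1$ is of this type, then

$$d_{k+1}=-Z_k\hat B_{k+1}^{-1}Z_k^Tg_{k+1}, \tag{5}$$

where the columns of $Z_k\in\mathbb R^{n\times m}$ are an orthonormal basis of the span of the stored directions. Starting from a symmetric positive definite matrix, the update is

$$\hat B_{k+1}=\begin{cases}\hat B_k-\dfrac{\hat B_k\hat s_k\hat s_k^T\hat B_k}{\hat s_k^T\hat B_k\hat s_k}+\dfrac{\hat y_k\hat y_k^T}{\hat s_k^T\hat y_k},&\text{if } l\nmid k\text{ and }\dfrac{\hat s_k^T\hat y_k}{\|\hat s_k\|^2}\ge\upsilon,\\[2mm] I,&\text{otherwise}.\end{cases} \tag{6}$$

Here $\hat s_k$ and $\hat y_k$ are the step and the gradient difference in subspace coordinates. After a QN iteration $k$, the algorithm returns to the SMCG iteration if

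$$\|Z_k^Tg_{k+1}\|^2\le\kappa\|g_{k+1}\|^2. \tag{7}$$

### 2.2 Description of the algorithm

The stepsize $\alpha_k>0$ satisfies the generalized Wolfe conditions

$$f_{k+1}\le f_k+\eta_k+\sigma\alpha_kg_k^Td_k, \tag{8}$$

$$g_{k+1}^Td_k\ge\delta g_k^Td_k. \tag{9}$$

In [5] the relaxation must satisfy $k\eta_k\to0$. The particular choice made there is

$$\eta_0=0,\qquad \eta_k=\min\Big\{\frac1{k\lg(k/n+12)},\ C_k-f_k\Big\}\quad(k\ge1), \tag{10}$$

where $C_0=f_0$, $Q_0=1$ and, with weights $0\le t_k\le\eta_{\max}\le1$,

$$Q_{k+1}=t_kQ_k+1,\qquad C_{k+1}=\frac{t_kQ_kC_k+f_{k+1}}{Q_{k+1}}=C_k-\frac{C_k-f_{k+1}}{Q_{k+1}}. \tag{11}$$

**Algorithm 1 (LMSMCG_BB).**

**Step 0.** Choose $x_0$ and a tolerance $\varepsilon\ge0$. Set $k=0$ and Numcongrad $=0$, and let the type be SMCG.

**Step 1.** Stop if $\|g_k\|_\infty\le\varepsilon$.

**Step 2.** Compute $d_k$ according to the type.

- *SMCG.* Take $d_k=-g_k$ and reset Numcongrad to $0$ if $k=0$, or neither (2) nor (3) holds, or Numcongrad $=M$, or an adaptive restart test is met. Otherwise take the model direction and increase Numcongrad by one.
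- *QN.* Use (5) and (6). The counter is left unchanged.

**Step 3.** Find $\alpha_k>0$ satisfying (8) and (9), and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** After an SMCG iteration, change the type to QN if a test detects loss of orthogonality. After a QN iteration, change it to SMCG if (7) holds. Increase $k$ by one and return to Step 1.

The adaptive restart test, the test for loss of orthogonality and the initial trial stepsize are specified in [5]. Our proofs hold for any choice of these three rules. Statements about limits refer to runs that do not stop, so that $g_k\ne0$ for all $k$.

**Assumption 2.1** *The function $f$ is continuously differentiable, $f_{\inf}:=\inf_{\mathbb R^n} f>-\infty$, and $g$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.*

This is Assumption 2.1 of [5].

## 3 Convergence analysis

We begin with two facts about the directions. Neither depends on Assumption 2.1.

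**Lemma 3.1** *Every direction of Algorithm 1 satisfies $g_k^Td_k\le0$.*

*Proof* This is clear for $d_k=-g_k$. For a model direction we have $s^Ty>0$, and $\det H$ equals $\frac32\|y\|^2\|g\|^2-(g^Ty)^2>0$ under (2) and $\|g\|^2s^Ty>0$ under (3). So $H$ is positive definite, and (4) gives $g^Td_k=-(u,v)H(u,v)^T\le0$.

For (5) it suffices that the update (6) preserves positive definiteness. By the Cauchy–Schwarz inequality, its first two terms form a positive semidefinite matrix with kernel spanned by $\hat s_k$. The third term is positive semidefinite and is positive on $\hat s_k$. □

Call iteration $k$ a *restart* if

$$-g_k^Td_k=\|d_k\|^2\ge\kappa\|g_k\|^2. \tag{12}$$

In particular, every iteration with $d_k=-g_k$ is a restart.

**Lemma 3.2** *Let $N=(M+1)l$. Every block of iterations $jN,\dots,(j+1)N-1$ with $j\ge0$ contains a restart.*

*Proof* The block contains $M+1$ disjoint pairs $\{k,k+1\}$ with $l\mid k$.

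Suppose that one pair consists of two QN iterations. Then $\hat B_{k+1}=I$ by (6), so $d_{k+1}=-Z_kZ_k^Tg_{k+1}$. Moreover (7) failed, because the type did not change. Therefore

$$-g_{k+1}^Td_{k+1}=\|d_{k+1}\|^2=\|Z_k^Tg_{k+1}\|^2>\kappa\|g_{k+1}\|^2,$$

and $k+1$ is a restart.

Otherwise the block contains at least $M+1$ SMCG iterations. They cannot all increase Numcongrad, which stays in $\{0,\dots,M\}$ and is not changed by QN iterations. So one of them uses the negative gradient. □

**Lemma 3.3** *Let $k$ be a restart with $\|y_k\|\le L\|s_k\|$. Then*

$$-\sigma\alpha_kg_k^Td_k\ge c\|g_k\|^2,\qquad\text{where } c=\sigma(1-\delta)\kappa/L.$$

*Proof* By (12) and (9),

$$(1-\delta)\|d_k\|^2=(\delta-1)g_k^Td_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2.$$

Thus $\alpha_k\ge(1-\delta)/L$, and (12) gives the claim. □

We can now prove [5, Theorem 3.1], with a weaker condition on $\eta_k$.

**Theorem 3.1** *Let Assumption 2.1 hold, and let Algorithm 1 generate an infinite sequence $\{x_k\}$ with $\eta_k\to0$. Then*

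$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Summing (8) over $k<K$ gives

$$\sum_{k<K}\big(-\sigma\alpha_kg_k^Td_k\big)\le f_0-f_{\inf}+\sum_{k<K}\eta_k. \tag{13}$$

Take $K=JN$. All terms on the left are nonnegative by Lemma 3.1, and at least $J$ of them come from restarts by Lemma 3.2. Hence Lemma 3.3 yields

$$\min_{k<JN}\|g_k\|^2\le\frac1{cJ}\Big(f_0-f_{\inf}+\sum_{k<JN}\eta_k\Big). \tag{14}$$

Since $\eta_k\to0$, the right side tends to zero as $J\to\infty$. As no $g_k$ vanishes, the theorem follows. □

**Remark 1** The choice (10) is covered for all $\eta_{\max}\le1$. Indeed, $\eta_k\le C_k-f_k$, so (8) and Lemma 3.1 give

$$D_k:=C_k-f_{k+1}\ge-\sigma\alpha_kg_k^Td_k\ge0. \tag{15}$$

By (11), $f_{k+1}\le C_{k+1}\le C_k$. Hence $0\le\eta_k\le1/(k\lg(k/n+12))$ for $k\ge1$.

**Remark 2** Suppose in addition that (10) is used with $\eta_{\max}<1$. Then $Q_k\le1/(1-\eta_{\max})$, and for $k\ge1$ we have $\eta_k\le C_k-f_k=(Q_k-1)(C_{k-1}-C_k)$. Since $C_k\ge f_{\inf}$, the right side of (14) is at most $(f_0-f_{\inf})/(c(1-\eta_{\max})J)$. The bound (14) is valid whenever $JN$ iterations have been performed. Thus, under Assumption 2.1 and with $\varepsilon>0$, the algorithm stops within $O(N\varepsilon^{-2})$ iterations.

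The same lemmas give the second convergence result of [5], its Theorem 3.2. Uniform convexity means that, for some $\mu>0$,

$$f(z)\ge f(x)+g(x)^T(z-x)+\frac\mu2\|z-x\|^2\qquad\text{for all }x,z.$$

Minimizing both sides over $z$ gives

$$f(x)-f^*\le\frac{\|g(x)\|^2}{2\mu},\qquad f^*=\min f. \tag{16}$$

**Theorem 3.2** *Let $f$ be uniformly convex, with $g$ Lipschitz continuous on bounded sets. Let Algorithm 1 use (10) with $\eta_{\max}<1$, and suppose that $\alpha_k\le\mu_{\max}$ for all $k$. Then there is $\theta\in(0,1)$ such that*

$$f_k-f^*\le\theta^k(f_0-f^*)\qquad\text{for all }k.$$

*Proof* By (15), (11) and $Q_{k+1}\le1/(1-\eta_{\max})$,

$$f_{k+1}\le C_{k+1}\le C_k-(1-\eta_{\max})D_k\le C_k. \tag{17}$$

So the iterates lie in the bounded set $\{f\le f_0\}$. Let $L$ be a Lipschitz constant of $g$ on this set.

At a restart, (12) implies $\|d_k\|\le\|g_k\|$, and hence $\|g_{k+1}\|\le(1+L\mu_{\max})\|g_k\|$. Also $D_k\ge c\|g_k\|^2$ by (15) and Lemma 3.3. With (16) we obtain

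$$C_k-f^*=D_k+(f_{k+1}-f^*)\le\Gamma D_k,\qquad \Gamma=1+\frac{(1+L\mu_{\max})^2}{2\mu c}.$$

By (17), $C_k-f^*$ never increases, and each restart multiplies it by at most $q=1-(1-\eta_{\max})/\Gamma\in(0,1)$.

Iteration $0$ is a restart. By Lemma 3.2, the first $k\ge1$ iterations therefore contain at least $\max\{1,\lfloor k/N\rfloor\}\ge k/(2N)$ restarts. Since $f_k\le C_k$, we may take $\theta=q^{1/(2N)}$. □

## 4 Convergence without the restart counter

The proofs for Algorithm 1 are complete. The estimates stated in [5] do not involve $M$, so we also record that global convergence holds if the test Numcongrad $=M$ is deleted. For this variant we use bounds on the SMCG directions of the kind found in [3, 5]. Eigenvalue bounds for the QN matrices remain unnecessary.

**Proposition 4.1** *Let Assumption 2.1 hold, and let Algorithm 1 with $M=\infty$ generate an infinite sequence with $k\eta_k\to0$. Then $\liminf_k\|g_k\|=0$.*

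*Proof* We first find constants $a,b>0$ such that every SMCG iteration $k\ge1$ satisfies

$$-g_k^Td_k\ge a\|g_k\|^2,\qquad\|d_k\|\le b\sqrt k\,\|g_k\|. \tag{18}$$

Only model directions need attention. By (4),

$$u=\frac{g^Ty\;g^Ts-s^Ty\,\|g\|^2}{\det H},\qquad v=-\frac{g^Ts+u\,g^Ty}{s^Ty}.$$

Under (2), $\det H\ge\frac12\|g\|^2\|y\|^2$, so $|u|\le4\|s\|/\|y\|$. The quadratic $u\|g\|^2+v\,g^Ts+\frac12(u,v)H(u,v)^T$ has minimum value $\frac12g^Td_k$. Comparing this with its minimum on the line $v=0$ gives

$$-g^Td_k\ge\frac{\|g\|^4}{\rho}\ge\frac{2}{3\xi_2}\|g\|^2.$$

Under (3), $u=\omega-1$, where $\omega=g^Ts\,g^Ty/(s^Ty\,\|g\|^2)$ and $|\omega|\le\xi_1$. Hence $|u|\le2\le2L\|s\|/\|y\|$ and

$$-g^Td_k=(1-\omega)^2\|g\|^2+\frac{(g^Ts)^2}{s^Ty}\ge(1-\xi_1)^2\|g\|^2.$$

In both cases $|u|\le A\|s\|/\|y\|$ with $A=\max\{4,2L\}$, and so $|v|\le(1+A)\|g\|\|s\|/s^Ty$. Since $\|s\|/\|y\|\le\|s\|^2/s^Ty\le\sqrt k/\xi_3$, we get $\|d_k\|\le(2A+1)\sqrt k\,\|g\|/\xi_3$. This proves (18).

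Condition (9) gives $(\delta-1)g_k^Td_k\le L\alpha_k\|d_k\|^2$. Thus every SMCG iteration $k\ge1$ satisfies

$$-\sigma\alpha_kg_k^Td_k\ge\frac{\sigma(1-\delta)a^2}{Lb^2k}\|g_k\|^2.$$

Now suppose that $\inf_k\|g_k\|>0$. As shown in the proof of Lemma 3.2, each pair $\{il,il+1\}$ with $i\ge1$ contains an SMCG iteration or a restart. By the last display and Lemma 3.3, the pair contributes at least $c'/i$ to the left side of (13), where $c'>0$ does not depend on $i$. For $K=Jl+2$ that side is therefore at least $c'\log J$, whereas the right side is $o(\log J)$. This is a contradiction. □

## 5 Conclusions

For objectives that are bounded below and have a Lipschitz continuous gradient, the global convergence of LMSMCG_BB follows from three facts. No direction points uphill, every block of $(M+1)l$ iterations contains a restart, and the stepsize at a restart is at least $(1-\delta)/L$. The argument needs only $\eta_k\to0$, and it also yields the R-linear rate under the hypotheses of [5]. Theorems 3.1 and 3.2 remain true if the model direction is replaced by any direction with $g_k^Td_k\le0$, or the BFGS formula by any update that preserves positive definiteness, provided the counter, the periodic reset and the test (7) are kept.

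## References

1. Yuan, Y. X., Stoer, J.: A subspace study on conjugate gradient algorithms. Z. Angew. Math. Mech., **75(1)**, 69–77 (1995)
2. Dai, Y. H., Kou, C. X.: A Barzilai-Borwein conjugate gradient method. Sci. China Math., **59(8)**, 1511–1524 (2016)
3. Liu, H. W., Liu, Z. X.: An efficient Barzilai-Borwein conjugate gradient method for unconstrained optimization. J. Optim. Theory Appl., **180(3)**, 879–906 (2019)
4. Hager, W. W., Zhang, H. C.: The limited memory conjugate gradient method. SIAM J. Optim., **23(4)**, 2150–2168 (2013)
5. Liu, Z. X., Dai, Y. H., Liu, H. W.: A limited memory subspace minimization conjugate gradient algorithm for unconstrained optimization. Optimization Online, https://optimization-online.org/2022/01/8772/ (2022)
6. Sun, W. M., Liu, H. W., Liu, Z. X.: A regularized limited memory subspace minimization conjugate gradient method for unconstrained optimization. arXiv:2301.02863 (2023)
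7. Luenberger, D. G.: Linear and Nonlinear Programming, 2nd edn. Addison-Wesley (1984)
8. Bertsekas, D. P.: Nonlinear Programming, 2nd edn. Athena Scientific (1999)
9. Nocedal, J., Wright, S. J.: Numerical Optimization, 2nd edn. Springer (2006)
10. Wolfe, P.: Convergence conditions for ascent methods. SIAM Rev., **11(2)**, 226–235 (1969)
11. Grapiglia, G. N., Sachs, E. W.: A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072 (2019)
12. Zhang, H. C., Hager, W. W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim., **14(4)**, 1043–1056 (2004)
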